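# Approximate and weak efficient solution sets for set-valued functions with closed bounded convex values

Claude

*Autonomous unpublished manuscript*

**Abstract** We study vector optimization problems on a compact convex subset of a Banach space. The objective is a quasiconvex, Hausdorff upper semicontinuous set-valued function with closed bounded convex values in a Banach space $Y$, where $\dim Y\ge2$ and $Y$ is ordered by a closed convex pointed cone with nonempty interior. We determine exactly which sets occur as the intersection of the $\varepsilon$-weak efficient solution sets over all $\varepsilon>0$ and, for separable $Y$, which nonempty sets occur as the weak efficient solution set. These two sets coincide for all such problems if and only if $Y$ is reflexive and the dual cone has a norm compact base. The weak efficient solution set is always connected if and only if $Y$ is reflexive. In every nonreflexive space, and for every such cone, each nonempty analytic subset of the feasible set is the weak efficient solution set of a Lipschitz convex problem in which all feasible points are $\varepsilon$-weak efficient for all $\varepsilon>0$.

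**Keywords** Vector optimization · Set-valued function · Approximate solution · Connectedness · Reflexivity · Analytic set

**Mathematics Subject Classification (2020)** 90C29 · 49J53 · 46B10 · 54H05

## 1 Introduction

An approximate solution is useful largely because of what it says about exact solutions. Approximate solutions of vector problems go back to Kutateladze [18] and Loridan [19]. Their limiting behavior in convex problems was examined by Deng [4] and by Dutta and Vetrivel [8], and Rong and Wu [21] carried the notion over to set-valued functions. Connectedness of solution sets was studied by Warburton [22] and Helbig [11] for quasiconvex vector functions, and by Gong [9] for convex set-valued functions. Qiu and Yang [20] joined these two lines. They stated that the approximate solution sets of any set-valued problem shrink to the weak efficient solution set. They also proved that all these sets are connected for an upper semicontinuous quasiconvex objective with compact values on a compact convex set. Recently, Han [10] obtained existence and stability results for approximate solutions in set optimization, assuming that the values are cone sequentially compact in the sense of Durea and Florea [7]. Such compactness assumptions exclude even a ball in an infinite dimensional Hilbert space ordered by the Lorentz cone.

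This paper determines how far the results of [20] extend to closed bounded convex values in Banach spaces, for quasiconvex, Hausdorff upper semicontinuous objectives on compact convex sets. Our first aim is to characterize the sets to which the approximate solution sets can shrink. They are always connected, and their class depends only on whether the dual cone has a norm compact base. Our second aim is to characterize the nonempty weak efficient solution sets when the objective space is separable. Exactly three classes appear, and in the nonreflexive case the class consists of all nonempty analytic sets. Examples with Lipschitz objective and convex graph realize every set in each class. As a consequence, we find all ordered Banach spaces in which the convergence and connectedness theorems of [20] hold for these problems. In particular, the convergence theorems need a hypothesis that is missing in [20].

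## 2 Preliminary

Let $X,Y$ be real Banach spaces with $\dim Y\ge2$ and closed unit balls $B_X,B_Y$. Let $A\subseteq X$ be nonempty, compact and convex. The order $\le$ of $Y$ is given by a closed convex pointed cone $C$, and $e\in\operatorname{int}C$ is fixed. With $C^*$ the dual cone, put
$$B^*=\{l\in C^*:l(e)=1\},\qquad h(y)=\max_{l\in B^*}l(y),\qquad \|y\|_e=\max_{l\in B^*}|l(y)|.$$
By [20, Lemmas 2.1–2.4], $B^*$ is a $w^*$-compact base of $C^*$, and
$$h(y)\le t\iff y\in te-C,\qquad h(y)<t\iff y\in te-\operatorname{int}C.$$
The set $B^*$ is norm bounded and separates the points of $Y$. It carries the norm topology unless we say otherwise. A vector that is not a multiple of $e$ is nonconstant on $B^*$. After scaling it and adding a multiple of $e$, we obtain a vector $v$, fixed from now on, such that
$$\{l(v):l\in B^*\}=[0,1].$$

For $F:A\to2^Y$ with nonempty values, consider the problem
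$$\text{(VP)}\qquad\min_{x\in A}F(x).$$

**Definition 2.1** [20] For $\varepsilon\ge0$, the set $\mathrm{WAE}(F,\varepsilon)$ of $\varepsilon e$-weak efficient solutions consists of all $x\in A$ for which some $y\in F(x)$ satisfies
$$F(A)\cap(y-\varepsilon e-\operatorname{int}C)=\emptyset.$$

We write
$$\mathrm{WE}(F)=\mathrm{WAE}(F,0),\qquad \mathrm{LAE}(F)=\bigcap_{\varepsilon>0}\mathrm{WAE}(F,\varepsilon).$$
Clearly $\mathrm{WE}(F)\subseteq\mathrm{LAE}(F)$.

**Definition 2.2** $F$ is *admissible* if its values are nonempty, closed, bounded and convex, and

(i) $F$ is quasiconvex: $\mathrm{lev}_F(q)=\{x\in A:q\in F(x)+C\}$ is convex for every $q\in Y$;

(ii) $F$ is Hausdorff upper semicontinuous: for $x\in A$ and $r>0$, we have $F(x')\subseteq F(x)+rB_Y$ for all $x'$ near $x$.

$F$ is *regular* if its values are nonempty, its graph is closed, bounded and convex, and it is Lipschitz for the Hausdorff distance.

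Regular functions are admissible. An admissible $F$ has closed graph, and $F(A)$ is bounded. Upper semicontinuity in the usual sense, as used in [20], implies (ii), and the two agree for compact values.

**Remark 2.1** If $F$ takes values in a closed subspace $Y_0\ni e$, its solution sets are the same for $(Y,C)$ and $(Y_0,C\cap Y_0)$, since $h$ is unchanged on $Y_0$. If $Y$ is nonreflexive, we can choose $Y_0$ separable and nonreflexive. If $B^*$ is not compact, we can choose $Y_0$ separable with noncompact dual base. To do so, take a uniformly separated sequence in $B^*$ and include in $Y_0$ countably many vectors that witness the separation.

**Definition 2.3** A *cusco* on a metric space $T$ is a map $\Phi:T\to2^A$ with nonempty convex values and closed graph. The set $\Phi(T)=\bigcup_{p\in T}\Phi(p)$ is then called a *trace of $T$*.

Since $A$ is compact, cuscos are upper semicontinuous with compact values. Hence traces of compact spaces are compact, and traces of connected spaces are connected [12]. A trace of a continuous image of $T$ is a trace of $T$.

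Let $\Delta\subseteq[0,1]$ be the Cantor set. The *Cantor fan* consists of the points $[c,t]:=(t,tc)$, where $c\in\Delta$ and $t\in[0,1]$, with the maximum metric of $\mathbb R^2$. Let $\mathcal N=\mathbb N^{\mathbb N}$. A nonempty subset of $A$ is *analytic* if it is a continuous image of $\mathcal N$. Every nonempty Polish space is a continuous image of $\mathcal N$ [15, Theorem 7.9].

**Lemma 2.1** *Let $K$ be $\ell^2$, or a noncompact closed bounded convex subset of a separable Banach space. Then $K$ contains a closed copy of $\mathcal N$, and every separable Banach space is a continuous image of $K$.*

*Proof* Every nonempty open subset of $K$ contains a ball of $\ell^2$ or a homothetic copy of $K$, respectively. Thus compact subsets of $K$ are nowhere dense, and $K$ is not $\sigma$-compact. By Hurewicz's theorem [15, Theorem 7.10], a Polish space that is not $\sigma$-compact contains a closed copy of $\mathcal N$. Map this copy continuously onto the given Banach space. By Dugundji's theorem [6], a continuous map from a closed subset of a metric space into a Banach space extends continuously to the whole metric space. □

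**Example 2.1**

(i) Every locally connected continuum in $A$ is a trace of $[0,1]$, by the Hahn–Mazurkiewicz theorem.

(ii) A set containing no nondegenerate segment is a trace of $T$ exactly when it is a continuous image of $T$. The planar set $\{(t,(1+c)t^2):c\in\Delta,\ t\in[0,1]\}$ contains no such segment and is not locally connected. It is therefore a trace of the Cantor fan, but not of $[0,1]$.

(iii) Let $S\subseteq A$ be analytic and star-shaped about $x_0$. Embed $\mathcal N$ as a closed subset of $\ell^2$ and write $S=f(\mathcal N)$ with $f$ continuous. Let $\Phi(\alpha)$ be the segment from $x_0$ to $f(\alpha)$ on $\mathcal N$, and $\{x_0\}$ elsewhere. Then $S$ is a trace of $\ell^2$. In particular, the open unit disc together with an analytic non-Borel subset of its boundary is such a trace.

We use the scalarization of [20] in the following form. For admissible $F$, put
$$\delta(y)=-\inf_{w\in F(A)}h(w-y),\qquad \gamma_q(x)=\delta(q)+\inf_{y\in F(x)}h(y-q),\qquad \gamma(x)=\inf_{y\in F(x)}\delta(y).$$

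**Lemma 2.2** *Let $F$ be admissible.*

(i) *$\delta$ is 1-Lipschitz for $\|\cdot\|_e$, and $x\in\mathrm{WAE}(F,\varepsilon)$ if and only if $\delta(y)\le\varepsilon$ for some $y\in F(x)$.*

(ii) *Each $\gamma_q$ is lower semicontinuous and quasiconvex, $\min_A\gamma_q=0$, and $|\gamma_q(x)-\gamma_{q'}(x)|\le2\|q-q'\|_e$.*

(iii) *$\gamma$ is lower semicontinuous, $\gamma=\inf_{q\in Y}\gamma_q=\inf_{q\in F(A)}\gamma_q$, and $\mathrm{LAE}(F)=\{\gamma=0\}$. In particular, $\mathrm{LAE}(F)$ is closed.*

*Proof* Subadditivity of $h$ gives
$$\delta(y)\le\delta(q)+h(y-q).\tag{1}$$
The condition in Definition 2.1 says that $h(w-y)\ge-\varepsilon$ for all $w\in F(A)$. This proves (i).

By Definition 2.2(ii), the infimum of a Lipschitz function over $F(x)$ is lower semicontinuous in $x$. The set
$$\{\gamma_q\le s\}=\bigcap_{t>s-\delta(q)}\mathrm{lev}_F(q+te)$$
is convex. The rest of (ii) follows from the definitions and the compactness of $A$.

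Finally, (1) gives $\gamma\le\gamma_q$, while $\gamma_y(x)\le\delta(y)$ for $y\in F(x)$. Together with (i), this proves (iii). □

All our examples come from one construction. For a nonempty bounded set $P\subseteq A\times Y$, let $G$ be its closed convex hull, and put
$$\sigma(l)=\inf\{l(y):(x,y)\in P\},$$
$$F_P(x)=\{y+te:(x',y)\in G,\ \|x-x'\|\le t\le\operatorname{diam}A\}.$$

**Lemma 2.3**

(i) *$F_P$ is regular. For $\varepsilon\ge0$, we have $x\in\mathrm{WAE}(F_P,\varepsilon)$ if and only if there are $(x',y)\in G$ and $l\in B^*$ with*
$$\|x-x'\|+l(y)-\sigma(l)\le\varepsilon.$$

(ii) *Let $l\in B^*$, $\kappa>0$, and let $N\subseteq X$ be convex. Suppose that $x\in N$ whenever $(x,y)\in P$ and $l(y)-\sigma(l)<\kappa$. Then*
$$\operatorname{dist}(x,N)\le\kappa^{-1}\,(l(y)-\sigma(l))\operatorname{diam}A,\qquad\forall(x,y)\in G.$$

*Proof* (i) The values of $F_P$ are nonempty, and its graph is bounded and convex. The graph is closed because $(x',t)$ ranges over a compact set. Replacing $t$ by $\min\{t+\|x-\tilde x\|,\operatorname{diam}A\}$ turns a point of $F_P(x)$ into a point of $F_P(\tilde x)$, so $F_P$ is Lipschitz.

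The set $F_P(A)$ is convex, and each $l\in B^*$ has infimum $\sigma(l)$ on it. By separation, it misses $w-\varepsilon e-\operatorname{int}C$ if and only if $l(w)-\varepsilon\le\sigma(l)$ for some $l\in B^*$. This gives the criterion.

(ii) The set $N$ meets $A$, so the inequality holds on $P$. The pairs that satisfy it form a closed convex set. □

## 3 Characterization of the limit of approximate solution sets

**Proposition 3.1** *If $F$ is admissible, then $\mathrm{LAE}(F)$ is a trace of the Cantor fan. If in addition $B^*$ is compact, it is a trace of $[0,1]$.*

*Proof* Fix $q_0\in F(A)$. For $q\in F(A)$, let $q(t)=q_0+t(q-q_0)$ and
$$E_q=\{(x,t,s)\in A\times[0,1]^2:\gamma_{q(t)}(x)\le s\}.$$
By Lemma 2.2, $E_q$ is compact and meets each set $A\times\{t\}\times\{0\}$. Let $\mathcal E$ be the closure of $\{E_q:q\in F(A)\}$ in the compact metric space of nonempty compact subsets of $A\times[0,1]^2$. The map
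$$\Psi(E,t)=\{x:(x,t,0)\in E\},\qquad(E,t)\in\mathcal E\times[0,1],$$
has nonempty values and compact graph.

The functions $t\mapsto\gamma_{q(t)}(x)$ have a common Lipschitz constant. Hence, if $E_{q_n}\to E$, then
$$x\in\Psi(E,t)\iff\gamma_{q_n(t)}(x_n)\to0\ \text{ for some sequence }x_n\to x\text{ in }A.$$
By Lemma 2.2, it follows that $\Psi(E,t)$ is convex, that $\Psi(E,t)\subseteq\{\gamma=0\}$, and that $\Psi(E,0)=\{\gamma_{q_0}=0\}$ does not depend on $E$. Conversely, if $\gamma(x)=0$, choose $q_n\in F(A)$ with $\gamma_{q_n}(x)\to0$. Along a subsequence $E_{q_n}\to E$, and then $x\in\Psi(E,1)$.

Take a continuous surjection $c\mapsto E(c)$ of $\Delta$ onto $\mathcal E$. Then $[c,t]\mapsto\Psi(E(c),t)$ is well defined and has compact graph. It is a cusco on the fan with image $\mathrm{LAE}(F)$.

Now let $B^*$ be compact, and regard $(Y,\|\cdot\|_e)$ as a space of continuous functions on $B^*$. By the Arzelà–Ascoli theorem, the uniform closure $K$ of $\operatorname{conv}F(A)$ is compact. It is also convex, so it is a continuous image of $[0,1]$. By Lemma 2.2(ii), $q\mapsto\gamma_q$ extends to $K$ by uniform limits. The extended functions are lower semicontinuous and quasiconvex, have minimum $0$, and majorize $\gamma$. Thus $q\mapsto\{\gamma_q=0\}$ is a cusco on $K$. Its image is $\{\gamma=0\}$, because $\inf_{q\in K}\gamma_q(x)$ is attained. □

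**Lemma 3.1** *Let $\Phi$ be a cusco on a compact metric space $(T,d)$, and let $P=\bigcup_{p\in T}\Phi(p)\times D_p$ be nonempty and bounded, where $D_p\subseteq Y$. Suppose that for each $l\in B^*$ there is $p(l)\in T$ with*
$$l(y)-\sigma(l)\ge d(p,p(l))^2,\qquad\forall p\in T,\ y\in D_p.$$
*Then $\mathrm{LAE}(F_P)\subseteq\Phi(T)$.*

*Proof* Let $x\in\mathrm{LAE}(F_P)$. By Lemma 2.3(i), there are $(x_j,y_j)\in G$ and $l_j\in B^*$ with $x_j\to x$ and $l_j(y_j)-\sigma(l_j)\to0$. We may assume $p(l_j)\to p$. Given $r>0$, choose $\eta>0$ such that $\Phi(p')\subseteq N:=\Phi(p)+rB_X$ whenever $d(p',p)<2\eta$. For large $j$, Lemma 2.3(ii) applies to $l_j$ with $\kappa=\eta^2$. Hence $\operatorname{dist}(x,\Phi(p))\le r$. Since $r$ is arbitrary, $x\in\Phi(p)$. □

**Proposition 3.2** *For every trace $S$ of $[0,1]$, there is a regular $F$ with $\mathrm{WE}(F)=\mathrm{LAE}(F)=S$.*

*Proof* Write $S=\Phi([0,1])$ and take $P=\{(x,t^2e-2tv):t\in[0,1],\ x\in\Phi(t)\}$. Then
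$$l(t^2e-2tv)-\sigma(l)=(t-l(v))^2,\qquad\forall l\in B^*.$$
Lemma 2.3(i) gives $S\subseteq\mathrm{WE}(F_P)$, and Lemma 3.1 gives $\mathrm{LAE}(F_P)\subseteq S$. □

**Proposition 3.3** *If $B^*$ is not compact, then every trace of the Cantor fan equals $\mathrm{LAE}(F)$ for some regular $F$.*

*Proof* By Remark 2.1, we may assume that $Y$ is separable. We first find $l_n\in B^*$ and a bounded sequence $(v_n)$ in $Y$ such that
$$l_n(v_n)=-8,\qquad l_n(v_m)\ge-4\quad(n\ne m).\tag{2}$$
There are $l_n,l_\infty\in B^*$ and $\theta>0$ such that $g_n=l_n-l_\infty$ is $w^*$-null and $\|g_n\|\ge\theta$. For every closed subspace $Z$ of finite codimension, $\|g_n|_Z\|\ge\theta/3$ for large $n$. Otherwise, along a subsequence, $\|g_n-k_n\|<\theta/3$ with $k_n\in Z^\perp$ and $k_n\to k$. Then $\|k\|\le\theta/3$ by $w^*$-lower semicontinuity of the norm, contradicting $\|g_n\|\ge\theta$.

We now select a subsequence inductively. At step $m$, put $Z=\ker l_\infty\cap\bigcap_{n<m}\ker l_n$. Choose $l_m$ so far out that $\|g_m|_Z\|\ge\theta/3$ and $|l_m(v_n)|=|g_m(v_n)|\le4$ for $n<m$. Then choose $v_m\in Z$ with $l_m(v_m)=-8$ and $\|v_m\|\le32/\theta$. This gives (2).

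Put
$$D=\{\tfrac12(v_n+v_m):n\ne m\},\qquad a_n(l)=\tfrac12\big(\inf l(D)-l(v_n)\big).$$
Each $a_n$ is continuous on $B^*$, and
$$a_n+a_m\le0\quad(n\ne m),\qquad a_n(l_n)\ge1.\tag{3}$$
Let $\Phi$ be a cusco on the fan. Choose $c_n\in\Delta$ such that the sets $\Phi([c_n,t])$, for $n\in\mathbb N$ and $t\in[0,1]$, have dense union in the image of $\Phi$. Let
$$P=\big\{(x,\ t^2e+tv_n+(1-t)w):n\in\mathbb N,\ t\in[0,1],\ w\in D,\ x\in\Phi([c_n,t])\big\}.$$
For fixed $l$, $n$ and $t$, the infimum over $w$ of the value of $l$ at the second coordinate is
$$\inf l(D)+t^2-2ta_n(l).\tag{4}$$

By (3), at most one $a_n(l)$ is positive. Let $\nu$ be its index and $\tau=\min\{1,a_\nu(l)\}$. If there is none, let $\nu=1$ and $\tau=0$. Then (4) is smallest at $(n,t)=(\nu,\tau)$. It exceeds its minimum $\sigma(l)$ by at least $(t-\tau)^2$ if $n=\nu$, and by at least $t^2+\tau^2$ if $n\ne\nu$. Thus Lemma 3.1 applies with $p(l)=[c_\nu,\tau]$, and $\mathrm{LAE}(F_P)$ lies in the image of $\Phi$.

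Conversely, fix $n$ and $t$. By (3) and the convexity of $B^*$, there is $l\in B^*$ with $a_n(l)=t$. For this $l$, the number (4) equals $\sigma(l)$. Hence $\Phi([c_n,t])\subseteq\mathrm{LAE}(F_P)$ by Lemma 2.3(i). Since $\mathrm{LAE}(F_P)$ is closed, it contains the image of $\Phi$. □

Propositions 3.1–3.3 together give the first characterization.

**Theorem 3.1** *A set $S\subseteq A$ equals $\mathrm{LAE}(F)$ for some admissible $F$ if and only if*

(i) *$S$ is a trace of $[0,1]$, when $B^*$ is norm compact;*

(ii) *$S$ is a trace of the Cantor fan, when $B^*$ is not norm compact.*

*In both cases $F$ can be chosen regular.*

**Remark 3.1** In particular, $\mathrm{LAE}(F)$ is always nonempty, compact and connected. Among sets without nondegenerate segments, case (i) gives exactly the locally connected continua. Case (ii) gives the continuous images of the Cantor fan, which are the uniformly pathwise connected continua of Kuperberg [16].

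## 4 Characterization of weak efficient solution sets

We begin with reflexive spaces.

**Proposition 4.1** *Let $Y$ be reflexive, $F$ admissible and $\varepsilon\ge0$. Then $\mathrm{WAE}(F,\varepsilon)$ is a trace of $Y$. If in addition $B^*$ is compact, then $\mathrm{WAE}(F,\varepsilon)=\{\gamma\le\varepsilon\}$.*

*Proof* For the first assertion we follow the scheme of [20, Theorem 5.1]. By Lemma 2.2, $\Phi(q)=\{\gamma_q\le\varepsilon\}$ is a cusco on $Y$. The infimum defining $\gamma_q(x)$ is attained, since $h$ is convex and continuous and $F(x)$ is weakly compact. So (1) gives $\Phi(q)\subseteq\mathrm{WAE}(F,\varepsilon)$. Conversely, if $y\in F(x)$ and $\delta(y)\le\varepsilon$, then $x\in\Phi(y)$.

If $B^*$ is compact, weakly convergent sequences converge in $\|\cdot\|_e$. Hence $F(x)$ is $\|\cdot\|_e$-compact, and $\delta$ attains its infimum on it. □

**Proposition 4.2** *Let $Y$ be separable and reflexive, and let $B^*$ be noncompact. For every trace $S$ of $\ell^2$, there is a regular $F$ with $\mathrm{WE}(F)=S$ and $\mathrm{LAE}(F)=A$.*

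*Proof* The space $Y^*$ is separable. By Lemma 2.1, $S=\Phi(B^*)$ for a cusco $\Phi$ on $B^*$. By Kadec's theorem [5, Chapter II], $Y^*$ has an equivalent locally uniformly rotund norm: the conditions $\|m_j\|\to\|l\|$ and $\|l+m_j\|\to2\|l\|$ imply $m_j\to l$. By reflexivity, we may assume that this is the dual of the norm of $Y$.

For $m\in B^*$, choose $w_m\in Y$ with $\|w_m\|=\|m\|$ and $m(w_m)=\|m\|^2$. Put $y(m)=\|m\|^2e-2w_m$. For $l\in B^*$,
$$\beta(l,m):=l(y(m))+\|l\|^2\ge(\|l\|-\|m\|)^2,\qquad\beta(l,l)=0.$$
If $\beta(l,m_j)\to0$, then $\|m_j\|\to\|l\|$ and $(l+m_j)(w_{m_j})\to2\|l\|^2$. Hence $\|l+m_j\|\to2\|l\|$, and so $m_j\to l$.

Take a sequence $(l_n)$ in $B^*$ without convergent subsequences, and put
$$P=\bigcup_{m\in B^*}\big(\Phi(m)\times\{y(m)\}\big)\ \cup\ \bigcup_n\big(A\times\{y(l_n)+e/n\}\big).$$
Then $\sigma(l)=-\|l\|^2$. Lemma 2.3(i) gives $S\subseteq\mathrm{WE}(F_P)$ and $\mathrm{WAE}(F_P,1/n)=A$ for all $n$.

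Let $x\in\mathrm{WE}(F_P)$, so that $l(y)=\sigma(l)$ for some $(x,y)\in G$ and $l\in B^*$. Let $r>0$. By the above property of $\beta$, there is $\kappa>0$ such that $\beta(l,l_n)+1/n\ge\kappa$ for all $n$, and $\Phi(m)\subseteq\Phi(l)+rB_X$ whenever $\beta(l,m)<\kappa$. Lemma 2.3(ii) gives $\operatorname{dist}(x,\Phi(l))\le r$. Thus $x\in\Phi(l)\subseteq S$. □

The nonreflexive case needs three lemmas. The first supplies many functionals in $B^*$ at which a positive element of $Y^{**}\setminus Y$ vanishes. For related results on the abundance of support points and functionals, see [3].

**Lemma 4.1** *Let $Y$ be nonreflexive. There are a set $\Lambda\subseteq B^*$ homeomorphic to $\Delta$ and a norm continuous map $l\mapsto z_l$ of $\Lambda$ into $Y^{**}\setminus Y$ such that $z_l\ge0$ on $B^*$ and $z_l(l)=0$.*

*Proof* For $z\in Y^{**}$ and $\tau\in[0,1]$, put
$$B_\tau=\{l\in B^*:l(v)=\tau\},\qquad\varphi(z,\tau)=\inf z(B_\tau).$$
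The function $\varphi$ is convex in $\tau$, and Lipschitz in $z$ uniformly in $\tau$. So it is continuous on $Y^{**}\times(0,1)$. The set
$$\Pi=\{(z,l)\in(Y^{**}\setminus Y)\times B^*:0<l(v)<1,\ z(l)=\varphi(z,l(v))\}$$
is relatively closed in an open subset of $Y^{**}\times B^*$. Hence it is completely metrizable.

We apply the Brøndsted–Rockafellar theorem [2] to the closed convex set $B_\tau$. It states that if $\eta>0$, $l\in B_\tau$ and $z(l)\le\varphi(z,\tau)+\eta^2$, then there are $l'\in B_\tau$ and $z'\in Y^{**}$ with
$$\|l'-l\|\le\eta,\qquad\|z'-z\|\le\eta,\qquad z'(l')=\varphi(z',\tau).$$
As $Y^{**}\setminus Y$ is open and nonempty, this shows that $\Pi\ne\emptyset$.

Put $\pi(z,l)=l(v)$. Given $(z,l)\in\Pi$, take $m\in B_1$ and $l_t=(1-t)l+tm$. Then $l_t(v)\ne l(v)$ for $t>0$, and $z(l_t)-\varphi(z,l_t(v))\to0$ as $t\downarrow0$. The same theorem gives points of $\Pi$ tending to $(z,l)$ at which $\pi\ne\pi(z,l)$. So $\pi$ is nonconstant on every nonempty open subset of $\Pi$.

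Let $\lambda(z,l)$ be the right derivative of $\varphi(z,\cdot)$ at $\tau=l(v)$, that is,
$$\lambda(z,l)=\inf_{0<t<1}\frac{\varphi(z,\tau+t(1-\tau))-\varphi(z,\tau)}{t(1-\tau)}.$$
This function is finite and upper semicontinuous, so it is continuous on a dense $G_\delta$ set $\Pi_0\subseteq\Pi$. By density, $\pi$ is nonconstant on every nonempty open subset of $\Pi_0$.

Give $\Pi_0$ a complete metric. Every nonempty open subset of $\Pi_0$ contains two arbitrarily small closed balls with disjoint images under $\pi$. Iterating this splitting gives a Cantor set $K\subseteq\Pi_0$ on which $\pi$ is injective. The projection $(z,l)\mapsto l$ maps $K$ homeomorphically onto a set $\Lambda$. For $(z,l)\in K$ and $\lambda=\lambda(z,l)$, define
$$z_l=z-\lambda v-(z(l)-\lambda l(v))e.$$
Then $z_l\notin Y$, $z_l(l)=0$, and $z_l$ depends continuously on $l$. For $l'\in B^*$, convexity gives
$$z(l')\ge\varphi(z,l'(v))\ge z(l)+\lambda(l'(v)-l(v)).$$
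This means $z_l(l')\ge0$. □

**Lemma 4.2** *Let $z\in Y^{**}$, let $K\subseteq Y^*$ be norm compact and let $\eta>0$. There is $u\in Y$ with $\|u\|\le\|z\|$ and $|g(u)-z(g)|<\eta$ for all $g\in K$. If $z\ge0$ on $B^*$, then $u$ can be chosen in $C$.*

*Proof* Bounded $w^*$-convergent nets converge uniformly on $K$, so the first assertion follows from Goldstine's theorem. For the second, suppose that $z\ne0$ is not in the $w^*$-closure of $C\cap\|z\|B_Y$. Then some $g\in Y^*$ and $a\ge0$ satisfy
$$z(g)<\inf g(C\cap\|z\|B_Y)=-a\|z\|.$$
Thus $-g\le a\|\cdot\|$ on $C$. The Hahn–Banach sandwich theorem gives $g'\in Y^*$ with $\|g'\|\le a$ and $g+g'\in C^*$. Hence $z(g)\ge-z(g')\ge-a\|z\|$, a contradiction. □

The next lemma uses the triangular condition from James's characterization of nonreflexivity [13].

**Lemma 4.3** *Let $(u_i)$ be bounded in $Y$, and let $(g_k)$ be $w^*$-null in $Y^*$, with $g_k(u_i)\ge1$ for $k\le i$. Let $(a^j)$ be a bounded sequence of nonnegative elements of $\ell^1$ such that $\{\sum_ia_i^ju_i:j\in\mathbb N\}$ is relatively norm compact. Then $(a^j)$ has a subsequence that converges in $\ell^1$.*

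*Proof* Along a subsequence, $a_i^j\to a_i$ for each $i$, $\sum_ia_i^j\to\sum_ia_i+b$ with $b\ge0$, and $\sum_ia_i^ju_i\to u$. The terms of $\sum_ia_i^j(g_k(u_i)-1)$ are nonnegative for $i\ge k$. Fatou's lemma therefore gives
$$g_k\Big(u-\sum_ia_iu_i\Big)\ge b.$$
Letting $k\to\infty$, we get $b=0$. Coordinatewise convergence together with convergence of norms implies convergence in $\ell^1$. □

**Proposition 4.3** *Let $Y$ be nonreflexive. For every nonempty analytic set $S\subseteq A$, there is a regular $F$ with $\mathrm{WE}(F)=S$ and $\mathrm{LAE}(F)=A$.*

*Proof* By Remark 2.1, we may assume that $Y$ is separable. Write $S=f(\mathcal N)$ with $f$ continuous, and fix $x_0\in S$. We shall attach to $f(\alpha)$ a value $y_\alpha$ that minimizes exactly one functional $l_\alpha\in B^*$. Further values $d_n$, attached to $x_0$, will undercut $y_\alpha$ for every other functional.

*Step 1: a tree in the bidual.* Take $\Lambda$ and $z_l$ from Lemma 4.1, and let $z_\emptyset$ be one of the $z_l$. After multiplying all $z_l$ by a positive constant and shrinking $\Lambda$ to a clopen subset, we may assume that $\operatorname{dist}(z_\emptyset,Y)>3$ and that $z_l$ has oscillation at most $1/2$ on $\Lambda$.

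For finite sequences $s$ of positive integers, choose nonempty clopen sets $V_s\subseteq\Lambda$ as follows. Put $V_\emptyset=\Lambda$, and let the sets $V_{s^\frown n}$, $n\in\mathbb N$, be pairwise disjoint subsets of $V_s$. For $s\ne\emptyset$, require that $\operatorname{diam}V_s\le2^{-|s|}$ and that $z_l$ has oscillation at most $2^{-|s|-1}$ on $V_s$.

Let $z_s$ be a value of $z_l$ on $V_s$. For $\alpha\in\mathcal N$, let $l_\alpha$ be the point of $\bigcap_kV_{\alpha|k}$, and put $z_\alpha=z_{l_\alpha}$. The map $\alpha\mapsto l_\alpha$ is continuous and injective. For $s\ne\emptyset$ with predecessor $s^-$, put $\zeta_s=-z_\emptyset+2^{|s|}(z_s-z_{s^-})$. Then
$$\|\zeta_s+z_\emptyset\|\le1,\qquad\sum_{k\ge1}2^{-k}\zeta_{\alpha|k}=z_\alpha-2z_\emptyset.\tag{5}$$

Let $(w_i)$ be dense in $B_Y$. The norm of $z_\emptyset$ on the annihilator of $w_1,\dots,w_k$ equals its distance from their span, which exceeds $3$. So there is $g_k\in Y^*$ with $\|g_k\|\le1$, $g_k(w_i)=0$ for $i\le k$, and $z_\emptyset(g_k)\le-3$. The sequence $(g_k)$ is $w^*$-null, and
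$$\zeta_s(g_k)\ge2,\qquad-z_\alpha(g_k)\ge2,\qquad\forall s\ne\emptyset,\ \alpha,\ k.\tag{6}$$

*Step 2: the values.* For $g\in Y^*$ and $m\in B^*$, put
$$Q(g)=\sum_i2^{-i}g(w_i)^2,\qquad c(m)=Q(m)e-2\sum_i2^{-i}m(w_i)w_i.$$
Then $Q(g)>0$ for $g\ne0$, the map $c:(B^*,w^*)\to(Y,\|\cdot\|)$ is continuous, and
$$l(c(m))=Q(l-m)-Q(l),\qquad\forall l,m\in B^*.\tag{7}$$
For $s\ne\emptyset$, compactness gives
$$\rho_s:=\min\{Q(l-l'):l\in V_s,\ l'\in\Lambda\setminus V_s\}>0.$$
Choose a sequence $(\alpha_n,m_n)$ that has every point of the separable metrizable space $\mathcal N\times(B^*,w^*)$ as a cluster point.

Let $I$ be the disjoint union of $\mathbb N$ and the set of nonempty finite sequences, and fix a bijection $\nu:I\to\mathbb N$. Apply Lemma 4.2 to $\Lambda$ together with finitely many $g_k$. By (6), we obtain $u_s\in Y$ and $b_n\in C$, of norm at most $\|z_\emptyset\|+1$, such that
$$|l(u_s)-\zeta_s(l)|\le\rho_s/4,\qquad|l(b_n)-z_{\alpha_n}(l)|<1/n,\qquad\forall l\in\Lambda,\tag{8}$$
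$$g_k(u_s)\ge1\quad(k\le\nu(s)),\qquad g_k(-b_n)\ge1\quad(k\le\nu(n)).\tag{9}$$
Define
$$y_\alpha=c(l_\alpha)+\sum_{k\ge1}2^{-k}u_{\alpha|k},\qquad d_n=y_{\alpha_n}+\tfrac12\big(c(m_n)-c(l_{\alpha_n})\big)-b_n+\tfrac1ne.$$
On the topological sum $\Omega=\mathcal N\sqcup(\mathbb N\times A)$, define $p=(p_1,p_2):\Omega\to A\times Y$ by
$$p(\alpha)=(f(\alpha),y_\alpha),\qquad p(n,x)=\big(x,\ d_n+\tfrac1n\|x-x_0\|e\big).$$
This map is bounded and continuous. Let $P=p(\Omega)$.

*Step 3: the minimizers in $P$.* If $\alpha|k\ne\beta|k$, then $\rho_{\alpha|k}$ and $\rho_{\beta|k}$ are at most $Q(l_\alpha-l_\beta)$. The terms with $\alpha|k=\beta|k$ cancel in $y_\alpha-y_\beta$. Since $z_\beta(l_\beta)=0$, it follows from (5), (7) and (8) that
$$l_\beta(y_\alpha)-l_\beta(y_\beta)\ge z_\alpha(l_\beta)+\tfrac12Q(l_\alpha-l_\beta).\tag{10}$$
The right side is positive for $\alpha\ne\beta$. By (7), (8) and (10),
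$$l_\beta(d_n)-l_\beta(y_\beta)\ge z_{\alpha_n}(l_\beta)-l_\beta(b_n)+\tfrac1n+\tfrac12Q(l_\beta-m_n)>0.\tag{11}$$
Given $\alpha\in\mathcal N$ and $l\in B^*$, pass to a subsequence along which $(\alpha_n,m_n)\to(\alpha,l)$. Since $l(b_n)\ge0$, we obtain
$$\liminf_nl(d_n)\le l(y_\alpha)-\tfrac12Q(l-l_\alpha).\tag{12}$$

By (10) and (11), $\sigma(l_\beta)=l_\beta(y_\beta)$. Hence $S\subseteq\mathrm{WE}(F_P)$ by Lemma 2.3(i). The same lemma and (12), with $l=l_\alpha$, give $\mathrm{LAE}(F_P)=A$.

For $l\in B^*$, let $\Omega_l=\{\omega\in\Omega:l(p_2(\omega))=\sigma(l)\}$. If $\Omega_l$ contains some $\alpha\in\mathcal N$, then $l=l_\alpha$ by (12), and so $\Omega_l=\{\alpha\}$ by (10) and (11). Otherwise $\Omega_l\subseteq\mathbb N\times\{x_0\}$. Thus, whenever $\Omega_l\ne\emptyset$, the map $p_1$ is constant on $\Omega_l$ with value in $S$.

*Step 4: the closed convex hull adds no solutions.* Let $x\in\mathrm{WE}(F_P)$. There are $(x,y)\in G$ and $l\in B^*$ with $l(y)=\sigma(l)$. Write $(x,y)=\lim_j\int p\,d\mu_j$, where the $\mu_j$ are finitely supported probability measures on $\Omega$. We show that a subsequence of $(\mu_j)$ is tight.

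By construction,
$$p_2(\omega)=r(\omega)+\sum_sa_s(\omega)u_s+\sum_na_n(\omega)(-b_n),$$
where $r(\omega)$ lies in the compact convex set $\overline{\operatorname{conv}}\,c(B^*)+[0,1+\operatorname{diam}A]e$. For $\omega=\alpha$, the nonzero coefficients are $a_{\alpha|k}=2^{-k}$. For $\omega\in\{n\}\times A$, they are $a_{\alpha_n|k}=2^{-k}$ and $a_n=1$.

Put $a_i^j=\int a_i\,d\mu_j$ for $i\in I$. By (9) and Lemma 4.3, we may assume that $(a^j)$ converges in $\ell^1(I)$. Given $\eta>0$, there are therefore finite sets $I_k\subseteq I$ with
$$\sum_{i\notin I_k}a_i^j\le4^{-k}\eta,\qquad\forall j,k\ge1.$$
The set
$$\Omega'=\{\alpha\in\mathcal N:\alpha|k\in I_k\text{ for all }k\ge1\}\cup\big((I_1\cap\mathbb N)\times A\big)$$
is compact, and
$$\mu_j(\Omega\setminus\Omega')\le\sum_{k\ge1}2^k4^{-k}\eta+\eta/4<2\eta.$$
So $(\mu_j)$ is tight.

By Prokhorov's theorem [1, Theorem 5.1], a tight sequence of probability measures on a metric space has a subsequence converging weakly to a probability measure $\mu$. Since $p$ is bounded and continuous, $\psi(x,y)=\int\psi\circ p\,d\mu$ for every $\psi\in(X\times Y)^*$. In particular, $\int l\circ p_2\,d\mu=\sigma(l)$, so $\mu(\Omega_l)=1$. Consequently $x$ is the constant value of $p_1$ on $\Omega_l$, and $x\in S$. □

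**Theorem 4.1** *Let $Y$ be separable. A nonempty set $S\subseteq A$ equals $\mathrm{WE}(F)$ for some admissible $F$ if and only if*

(i) *$S$ is a trace of $[0,1]$, when $Y$ is reflexive and $B^*$ is norm compact;*

(ii) *$S$ is a trace of $\ell^2$, when $Y$ is reflexive and $B^*$ is not norm compact;*

(iii) *$S$ is analytic, when $Y$ is not reflexive.*

*In all cases $F$ can be chosen regular. In cases* (ii) *and* (iii), *it can also be chosen with $\mathrm{WAE}(F,\varepsilon)=A$ for every $\varepsilon>0$.*

*Proof* Sufficiency and the last two assertions are Propositions 3.2, 4.2 and 4.3. Necessity in (i) follows from Propositions 4.1 and 3.1, and in (ii) from Proposition 4.1 and Lemma 2.1. In (iii), $\mathrm{WE}(F)$ is the projection of the closed subset $\{(x,y):y\in F(x),\ \delta(y)\le0\}$ of the Polish space $A\times Y$. Hence it is analytic. □

**Remark 4.1**

(1) The closest precedent for Proposition 4.3 is Kaufman's theorem [14] that every nonreflexive Banach space has an equivalent norm whose norm attaining functionals form a non-Borel set; see also Kurka [17]. The idea of coding analytic sets through a failure of weak compactness comes from that work. Here the cone is prescribed, and all functionals in $B^*$ must be controlled so as to obtain a prescribed solution set. Lemma 4.1 and the points $d_n$ serve this purpose.

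(2) By Example 2.1(iii), weak compactness of the values does not make $\mathrm{WE}(F)$ a Borel set, even for a regular problem on a planar disc.

## 5 Convergence and connectedness of approximate solution sets

In this section $Y$ need not be separable. For noncompact values, a Lipschitz function need not be upper semicontinuous in the sense of [20]. The next lemma shows that this distinction does not affect the conclusions.

**Lemma 5.1** *Let $A=[0,1]$, and let $F$ be regular with $\mathrm{WE}(F)\subseteq\{0,1\}$ and $\mathrm{LAE}(F)=A$. There is an upper semicontinuous admissible $\tilde F$ with $\mathrm{WAE}(\tilde F,\varepsilon)=\mathrm{WAE}(F,\varepsilon)$ for all $\varepsilon\ge0$.*

*Proof* Put $J_0=[0,\frac23]$, $J_1=[\frac13,1]$, and $J_x=[\frac13,\frac23]$ for $0<x<1$. Let $\tilde F(x)=F(J_x)$. These sets are closed, bounded and convex. Since $\tilde F(x')\subseteq\tilde F(x)$ for all $x'$ near $x$, the function $\tilde F$ is upper semicontinuous.

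If the interval $\mathrm{lev}_F(q)$ meets both $J_0$ and $J_1$, it meets $[\frac13,\frac23]$. Hence each level set of $\tilde F$ is $\emptyset$, $\{0\}$, $\{1\}$ or $A$, and $\tilde F$ is quasiconvex.

Finally, $\tilde F(A)=F(A)$. Therefore $x\in\mathrm{WAE}(\tilde F,\varepsilon)$ if and only if $J_x$ meets $\mathrm{WAE}(F,\varepsilon)$, which gives the assertion. □

**Theorem 5.1** *For a given pair $(Y,C)$, the following are equivalent.*

(a) *$Y$ is reflexive and $B^*$ is norm compact.*

(b) *For every $A$ and every admissible $F$: if $\varepsilon_n\to\varepsilon$, $x_n\in\mathrm{WAE}(F,\varepsilon_n)$ and $x_n\to x$, then $x\in\mathrm{WAE}(F,\varepsilon)$.*

(c) *For every $A$ and every admissible $F$, we have $\bigcap_{\varepsilon>0}\mathrm{WAE}(F,\varepsilon)=\mathrm{WE}(F)$.*

*If* (a) *fails, there is an admissible $F$ on $[0,1]$ with $\mathrm{WE}(F)=\{0\}$ and $\mathrm{LAE}(F)=[0,1]$. It can be chosen either regular or upper semicontinuous.*

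*Proof* Proposition 4.1 and the lower semicontinuity of $\gamma$ show that (a) implies (b). Taking $x_n=x$ and $\varepsilon_n=1/n$ shows that (b) implies (c).

Suppose that (a) fails, and take $S=\{0\}$. If $Y$ is nonreflexive, apply Proposition 4.3. Otherwise, apply Proposition 4.2 in a separable subspace given by Remark 2.1. This gives a regular example, and Lemma 5.1 gives an upper semicontinuous one. □

**Remark 5.1**

(1) Assertions (c) and (b) correspond to Theorems 4.1 and 4.2 of [20], which are stated without any condition on the values. The upper semicontinuous example above satisfies their hypotheses, so they do not hold as stated. In the proofs there, the number $\varepsilon_0$ in formula (8) and the index $\tau_1$ in formula (11) depend on the point chosen in the value of $F$. For compact values, (c) is correct, since $\delta$ then attains its infimum on $F(x)$.

(2) If $C$ is normal, then $\|\cdot\|_e$ is equivalent to the norm of $Y$. By the Arzelà–Ascoli theorem, (a) then holds exactly when $\dim Y<\infty$. In particular, it fails for the Lorentz cone in $\ell^2\times\mathbb R$.

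(3) Condition (a) can hold in infinite dimensions. An example is $\ell^2\times\mathbb R$ with the cone $\{(u,t):t\ge(\sum_nu_n^2/n^2)^{1/2}\}$.

**Theorem 5.2** *For a given pair $(Y,C)$, the following are equivalent.*

(a) *$Y$ is reflexive.*

(b) *$\mathrm{WAE}(F,\varepsilon)$ is connected for every $A$, every admissible $F$ and every $\varepsilon\ge0$.*

(c) *$\mathrm{WE}(F)$ is connected for every regular $F$ on $[0,1]$.*

(d) *$\mathrm{WE}(F)$ is connected for every upper semicontinuous admissible $F$ on $[0,1]$.*

*Proof* Traces of $Y$ are connected, so (a) implies (b) by Proposition 4.1. Assertions (c) and (d) are special cases of (b). If $Y$ is not reflexive, Proposition 4.3 with $S=\{0,1\}$ contradicts (c), and Lemma 5.1 then contradicts (d). □

**Remark 5.2** Thus, in Banach spaces, the compact values in [20, Theorem 5.1] can be replaced by closed bounded convex values exactly when $Y$ is reflexive, whatever the cone. The replacement fails in all the infinite dimensional spaces listed in [20, Example 2.1].
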